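\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ball}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}

\title{The modified Adaptive Multiple Importance Sampling beats its oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive importance samplers are usually judged against an oracle which knows the best proposal of the family. The modified Adaptive Multiple Importance Sampling (AMIS) of \citet{mps} learns each proposal from the last sample only, and recycles all samples at the end. We prove that, with Gaussian proposals, it can converge at a faster rate than the oracle. With any constant number $N\ge2$ of draws per iteration, it satisfies a $\sqrt n$ central limit theorem for every log-concave target, and for many multimodal or stretched exponential ones, even when every Gaussian proposal has infinite variance. If the target has an exponential tail in one direction, the errors of the oracle, of the original AMIS and of naive recycling decay more slowly than any power of $n$. For stretched exponential tails, we also locate the number of iterations at which the error of the modified scheme passes from $n^{-o(1)}$ to $n^{-1/2+o(1)}$.
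\end{abstract}

\section{Introduction}

Importance sampling approximates a target distribution $\Pi$, with density $\pi$, by drawing from a proposal density $q$ and weighting each draw with $\pi/q$. Since a good proposal is hard to guess, adaptive schemes fit it sequentially within a parametric family \citep{douc,cappe}. After $T$ iterations they hold samples $X^t_1,\dots,X^t_{N_t}\sim q_t$, $t\le T$, of total size $n=N_1+\dots+N_T$. The AMIS of \citet{cornuet} merges them with the mixture weights of \citet{veach} and \citet{owen}:
\begin{equation}\label{eq:amis}
\hPi_T(\psi)=\frac1n\sum_{t=1}^T\sum_{i=1}^{N_t}\frac{\pi(X^t_i)}{\bar q_T(X^t_i)}\,\psi(X^t_i),
\qquad \bar q_T=\frac1n\sum_{t=1}^TN_tq_t .
\end{equation}
The original algorithm fits $q_{t+1}$ to all past particles. To make the analysis possible, \citet{mps} fit it to the last sample only. They prove consistency when every proposal has finite variance and $\sum_t1/N_t<\infty$, by showing that $q_t$ tends to the optimal proposal. They leave open the case of a constant $N_t$ and the choice of the allocation $(N_t)$. In their experiment the modified scheme also turns out to be more accurate than the original one, and they suggest that the ranking depends on the allocation.

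\bigskip

Later theory keeps the optimal proposal as its benchmark. \citet{delyon} show that, with the classical weights $\pi/q_t$, adaptation attains the variance of the oracle. They need a compact family and weights with more than two moments. They point out that their method does not reach \eqref{eq:amis}, and regard the forgetting of past samples as the main drawback of the modified scheme. \citet{chen} give error bounds for a quasi-Monte Carlo version of it. When the tails of the family are too light, the usual remedy is to change the family, by adding a defensive component \citep{hesterberg,owen} or by moving to Student proposals \citep{guilmeau}.

\bigskip

We show that the modified AMIS builds its own defensive mixture, and does so because it forgets. When a proposal neglects part of the tail, a draw there has a large weight and stretches the next proposal in that direction. The stretched proposal can in turn produce a more distant draw. Such excursions are rare, but they recur, and the recycling step stores them all in $\bar q_T$. With a constant sample size, the limit of $\bar q_T$ dominates $\pi^{1+\eta}$ for every $\eta>0$ (Theorem~\ref{thm:learn}), and the Monte Carlo rate follows with no moment condition on the individual weights (Theorem~\ref{thm:clt}). The original AMIS averages the excursions away and naive recycling wastes them, so that both are subpolynomial, like the oracle (Theorem~\ref{thm:compare}). The advantage persists for polynomially growing $N_t$ and disappears when there are too few iterations (Theorem~\ref{thm:alloc}).

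Mixtures of proposals along a Markov chain are also used by \citet{martino} and \citet{schuster}. There the chain is an MCMC sampler of $\Pi$, so the mixture inherits the tails of $\pi$ by construction. That multiplicative noise creates heavy stationary tails goes back to \citet{kesten}. To our knowledge, this effect has not been connected with adaptive importance sampling.

\bigskip

Section~\ref{sec:schemes} defines the algorithms and Section~\ref{sec:results} states the results. Sections~\ref{sec:learn} and~\ref{sec:recycle} treat the learning and the recycling steps, and Section~\ref{sec:lower} contains the lower bounds.

\section{The AMIS schemes with Gaussian proposals}\label{sec:schemes}

We work on $\R^d$. Fix arbitrary numbers $\delta,\zeta>0$ and an initial Gaussian $Q_1$ with covariance at least $\delta I$. Let $\mu$ be a weighted sample, viewed as a finite measure, and let $m$ and $S$ be the mean and covariance of $\mu/\mu(1)$. The proposal fitted to $\mu$ is
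\[
Q[\mu]=\mathcal N(m,S+\delta I)\quad\text{if }\mu(1)\ge\zeta,
\qquad Q[\mu]=Q_1\quad\text{otherwise}.
\]
This is self-normalised moment matching with two numerical safeguards. The ridge keeps the covariance invertible, and the scheme \emph{restarts} rather than divide by a negligible total weight.

Let $\F_t$ be generated by the draws made before iteration $t$. Given $\F_t$, the particles $X^t_i$ are iid from $Q_t$, whose density is $q_t$. Set
\[
\mu_t(\psi)=\frac1{N_t}\sum_{i=1}^{N_t}\frac{\pi(X^t_i)}{q_t(X^t_i)}\psi(X^t_i),
\qquad \widetilde\Pi_T=\frac1n\sum_{t=1}^TN_t\mu_t .
\]
We compare the three schemes considered by \citet{mps}:
\begin{enumerate}
\item[(a)] \emph{naive recycling}, with output $\widetilde\Pi_T$, where either $Q_{t+1}=Q[\mu_t]$ or, as in \citet{delyon}, $Q_{t+1}=Q[\widetilde\Pi_t]$;
\item[(b)] the \emph{original AMIS}, with output $\hPi_T$, where $Q_{t+1}=Q[\hPi_t]$;
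\item[(c)] the \emph{modified AMIS}, with output $\hPi_T$, where $Q_{t+1}=Q[\mu_t]$.
\end{enumerate}
Scheme (c) is their Algorithm~1 with $h(x)=(1,x,xx^\top)$. An \emph{oracle} is plain importance sampling from any fixed Gaussian, which may be chosen with full knowledge of $\pi$.

Replacing $\pi$ by $Z\pi$ only changes $\zeta$ into $\zeta/Z$ and multiplies the output by $Z$, so the normalising constant need not be known. We measure the error of an output $\mu$ by
\[
D(\mu)=\sup\{|\mu(B)-\Pi(B)|:\ B\text{ a box}\},
\]
where a box is a product of intervals. Up to a factor $2^d$, this is the uniform distance between distribution functions used in the experiment of \citet{mps}.

\section{Convergence results}\label{sec:results}

\subsection{Assumptions on the target}

The density $\pi$ is bounded, and we write $V=\log(\sup\pi/\pi)\in[0,\infty]$. The following condition is assumed throughout, with $0\cdot\infty=0$.
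\begin{itemize}
\item[(A1)] There are $A\ge1$ and $\alpha\in(0,1]$ such that
\[
V(y)\le\tau^\alpha V(x)+A\qquad\text{whenever }0\le\tau\le1\text{ and }|y-\tau x|\le(1-\tau)/A .
\]
\end{itemize}
The algorithms commute with translations, so the origin may be put anywhere. Every log-concave density satisfies (A1) with $\alpha=1$: put the origin in the interior of the support and write $y=\tau x+(1-\tau)z$. The densities proportional to $\exp(-|x|^\beta)$, $\beta>0$, satisfy it too. The condition is stable under bounded perturbations of $\log\pi$ and under finite mixtures with a common origin. No continuity is required.

For some results we add one of two tail conditions, in which $0<\beta<2$.
\begin{itemize}
\item[(A2)] For some unit vector $u$, $V(ru)\le Ar^\beta+A$ for all $r\ge0$.
\item[(A3)] For all $x$, $|x|^\beta/A-A\le V(x)\le A|x|^\beta+A$.
\end{itemize}
For instance, a proper logistic regression posterior with a flat or Laplace prior satisfies (A1)--(A3) with $\beta=1$. Under (A2), $\int\pi^2/q=\infty$ for every Gaussian density $q$; see \eqref{eq:cube} below.

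\subsection{The mixture built by the learning process}

\begin{theo}\label{thm:learn}
Run the modified AMIS with $N_t=N\ge2$ for all $t$. There is a probability $\Gamma$ on the set of Gaussian distributions such that $T^{-1}\sum_{t\le T}F(Q_t)\to\int F\,\dd\Gamma$ almost surely for each bounded measurable $F$. For every $\eta>0$ there is $c_\eta>0$ such that the mixture $\bar q(x)=\int q(x)\,\Gamma(\dd Q)$ satisfies
\[
\bar q(x)\ge c_\eta\,\pi(x)^{1+\eta}\qquad\text{for all }x\in\R^d .
\]
\end{theo}

\subsection{Rate of the final recycling scheme}

\begin{theo}\label{thm:clt}
Run the modified AMIS with $N_t=N\ge2$ for all $t$, and let $T\to\infty$. Then $D(\hPi_T)=O\big(\sqrt{\log n/n}\big)$ almost surely. For every measurable $\psi$ of at most polynomial growth,
\[
\sqrt n\,\big(\hPi_T(\psi)-\Pi(\psi)\big)\Longrightarrow\mathcal N\big(0,v_N(\psi)\big),
\qquad v_N(\psi)=\int\var_Q\Big(\frac{\pi\psi}{\bar q}\Big)\,\Gamma(\dd Q)<\infty .
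\]
\end{theo}

\subsection{Comparison of the schemes and choice of the allocation}

Here $n\to\infty$, and $T$ and $N_1,\dots,N_T$ may depend on $n$.

\begin{theo}\label{thm:compare}
Assume {\em(A2)}. Let $\mu$ be the output of an oracle, of naive recycling or of the original AMIS, with any allocation. For every $\varepsilon>0$, with probability tending to one,
\[
D(\mu)\ge\exp\big(-(\log n)^{\beta/2+\varepsilon}\big).
\]
\end{theo}

As $\beta<2$, these errors are $n^{-o(1)}$ at best. Removing either the forgetting or the mixture weights from scheme (c) therefore destroys its rate.

Put $N=\max_tN_t$. Call the allocations \emph{balanced} if $N_t\ge2$ for all $t$ and, for a fixed $c>0$, $N_t\ge cN$ for all $t\ge T/2$.

\begin{theo}\label{thm:alloc}
Assume {\em(A3)} and let $\gamma=\max(\beta/2,\,1-\beta/2)$. There are constants $c,C>0$ for which the modified AMIS has the following properties.
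\begin{enumerate}
\item[(i)] If the allocations are balanced and $\log T\ge C(\log n)^\gamma$, then with probability tending to one
\[
D(\hPi_T)\le e^{C(\log N)^{\beta/2}}\sqrt{\log n/n}=n^{-1/2+o(1)}.
\]
\item[(ii)] If all $N_t$ are equal and $\log T=o\big((\log n)^\gamma\big)$, then for every $\varepsilon>0$, $D(\hPi_T)\ge n^{-\varepsilon}$ with probability tending to one.
\item[(iii)] For large $N$, some box $B$ has $v_N(\one_B)\ge e^{c(\log N)^{\beta/2}}$.
\end{enumerate}
\end{theo}

Part (i) covers all polynomial allocations, such as the choice $N_t=100\,t$ of \citet{mps}. With exponential tails the transition occurs at $\log T\asymp\sqrt{\log n}$. Part (iii) shows that the dependence on $N$ in (i) is real: making each learning step very accurate eventually harms the output.

\section{Proofs for the learning process}\label{sec:learn}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\pi,Q_1,\delta,\zeta$, on the integrand and on the balance constant. They depend on $N$ only in the proofs of Theorems~\ref{thm:learn} and~\ref{thm:clt}. A \emph{proposal} is a Gaussian $Q=\mathcal N(m,\Sigma)$ with $\Sigma\succeq\delta I$. Its density satisfies $q\le C$, and we write
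\[
w=\pi/q,\qquad |z|_\Sigma^2=z^\top\Sigma^{-1}z\le|z|^2/\delta,\qquad \rho(Q)^2=|m|^2+\operatorname{tr}\Sigma .
\]

\subsection{Technical results on the target and the proposals}

Taking $\tau=0$ in (A1) gives $V\le A$ on the ball $|y|\le1/A$. Next, let $V(x)<\infty$ and $\tau_0=\frac12(1+V(x))^{-1/\alpha}$. By (A1), $V\le1+A$ within distance $1/(2A)$ of the segment $[0,\tau_0x]$. Since $\pi$ integrates to one, the length of this segment is bounded. Hence
\begin{equation}\label{eq:growth}
|x|\le C(1+V(x))^{1/\alpha},\qquad \pi(x)\le Ce^{-c|x|^\alpha}.
\end{equation}

The definition of $Q[\mu]$ gives, for every $r\ge0$,
\begin{equation}\label{eq:size}
\rho(Q[\mu])^2\le\rho(Q_1)^2+r^2+\zeta^{-1}\mu\big(|x|^2\one\{|x|>r\}\big).
\end{equation}
Call $Q$ \emph{moderate} if $\rho(Q)^2\le\rho_0^2:=\rho(Q_1)^2+2\zeta^{-1}\Pi(1+|x|^2)$. As in the tightness argument of \citet{mps}, we use that $\E[\mu_t(g)\mid\F_t]=\Pi(g)$. With Markov's inequality it gives, for the modified AMIS,
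\begin{equation}\label{eq:return}
\prob(Q_{t+1}\text{ is moderate}\mid\F_t)\ge1/2 .
\end{equation}

Suppose that $Q[\mu]=\mathcal N(m,\Sigma)$ is not a restart. A particle $X$ of normalised weight $p$ gives $\Sigma\succeq p(X-m)(X-m)^\top$. Therefore
\begin{equation}\label{eq:lever}
|y-m|_\Sigma\le p^{-1/2}+\delta^{-1/2}\qquad\text{if }|y-X|\le1 .
\end{equation}

The next lemma is an intermediate value theorem for the weights.

\begin{lem}\label{lem:cross}
Let $Q$ be a proposal with $|m|\le R$, let $u$ be a unit vector, and let $2\le2a\le a'\le R$ and $W>0$. Assume that $w(au)\le W\le w(a'u)$. Then there are $r\in[a,a']$ and a ball $\ball$, of centre $ru$ and radius less than $1$, such that
\[
cW\le w\le CW\ \text{ on }\ball,\qquad Q(\ball)\ge cR^{-2d}\pi(ru)/W .
\]
The constants depend only on $A,\delta,d$.
\end{lem}

\begin{proof}
Let $k=\lceil R^2\log(a'/a)\rceil$ and $\tau=(a/a')^{1/(2k)}$, so that $R^{-2}/4\le\log(1/\tau)\le R^{-2}/2$. Let $z$ be the first of the points $\tau^{-2j}au$, $1\le j\le k$, at which $w\ge W$. Then $w(\tau^2z)\le W\le w(z)$. Take for $\ball$ the ball of centre $ru=\tau z$ and radius $(1-\tau)/A$. If $y\in\ball$, then also $|\tau^2z-\tau y|\le(1-\tau)/A$, and two applications of (A1) give
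\[
e^{-A}\pi(z)\le\pi(y)\le e^A\pi(\tau^2z).
\]
The points $y,z,\tau^2z$ are within $C/R$ of each other, and $|\nabla\log q|\le(2R+1)/\delta$ between them. So the values of $q$ at these points are comparable, which proves the bounds on $w$. It also gives $Q(\ball)\ge cR^{-2d}q(ru)\ge cR^{-2d}\pi(ru)/W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

\paragraph{Regeneration.}
Suppose that all $N$ particles of an iteration fall in a given unit ball $\ball$. Either the scheme restarts, or the next proposal has its mean in $\ball$ and covariance at most $(1+\delta)I$. In the second case its density on $\ball$ is at least some $c_0$ that does not depend on $\ball$. By \eqref{eq:growth}, we can fix $\ball$ with $\sup_\ball\pi<c_0\zeta$. Two successive samples contained in $\ball$ then force a restart.

With \eqref{eq:return}, a restart thus occurs within three iterations with probability at least $c$, whatever the past. The restarts cut the run into iid \emph{tours}, each beginning with $Q_1$, whose length $\ell$ has finite mean. The strong law of large numbers gives the first assertion, with $\int F\,\dd\Gamma=\E\sum_{t\le\ell}F(Q_t)/\E\ell$.

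Fix $x=|x|u$, with $|u|=1$ and $s:=2+V(x)<\infty$. Let $Y(x)=\max_{t\le\ell}q_t(x)$. We shall prove that
\begin{equation}\label{eq:tour}
\E Y(x)\ge\pi(x)\exp\big(-Cs^{1-\alpha/4}\log s\big).
\end{equation}
Since $\bar q\ge\E Y/\E\ell$, the second assertion follows.

\paragraph{Stages.}
By \eqref{eq:growth}, we can take $R=Cs^{1/\alpha}$ larger than $2$, $\rho(Q_1)$ and $|x|+1+\sqrt{d\delta}$. We choose below a large constant $\Lambda$, then a large constant $\kappa$. For $a\ge1$, call a proposal an \emph{$a$-stage} if
\[
\rho(Q)\le R,\qquad |m|_\Sigma+|au-m|_\Sigma\le\kappa,\qquad w(au)\le W:=\Lambda w(0).
\]
For $\Lambda$ and $\kappa$ large, $Q_1$ is a $1$-stage for all $u$. An $a$-stage has $\det\Sigma\le R^{2d}$ and $|x-m|_\Sigma\le\kappa(1+|x|/a)$. Hence
\begin{equation}\label{eq:stage}
q(0)\ge cR^{-d},\qquad W\le CR^d,\qquad q(x)\ge cR^{-d}e^{-\kappa^2|x|^2/a^2}.
\end{equation}

\paragraph{From one stage to the next.}
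Let the current proposal be an $a$-stage with $2a\le|x|$ and $w(x)>W$. Lemma~\ref{lem:cross}, with $a'=|x|$, provides $r\in[a,|x|]$ and a ball $\ball$. Let $\ball_0$ be the ball of centre $0$ and radius $1/(AR)$. On $\ball_0$, both $\pi$ and $q$ are comparable to their values at $0$, with constants free of $\Lambda$ and $\kappa$. Let $G$ be the event that the first particle falls in $\ball$ and the other $N-1$ fall in $\ball_0$. By \eqref{eq:stage}, its conditional probability is at least
\begin{equation}\label{eq:step}
cR^{-3d}\pi(ru)\,(cR^{-2d})^{N-1}\ge s^{-C}\pi(ru).
\end{equation}

We claim that, on $G$, there is no restart and the next proposal $Q'=\mathcal N(m',\Sigma')$ is a $\frac32r$-stage. In this verification, constants are free of $\Lambda$ and $\kappa$. Since $w(0)\ge c$, the first particle has weight at least $c\Lambda$, which excludes a restart if $\Lambda$ is large. Each other particle has normalised weight between $c/\Lambda$ and $C/\Lambda$, so their total normalised weight $p$ is at most $1/10$ if $\Lambda$ is large.

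All particles have norm at most $|x|+1$, so $\rho(Q')\le R$. By \eqref{eq:lever}, $|m'|_{\Sigma'}$ and $|ru-m'|_{\Sigma'}$ are at most $C\sqrt\Lambda$. The second condition therefore holds once $\kappa\ge C\sqrt\Lambda$. Lastly, $|m'-(1-p)ru|\le1$. With $z=r|u|_{\Sigma'}$ this gives
\[
|\tfrac32ru-m'|_{\Sigma'}\le0.6\,z+\delta^{-1/2},\qquad |m'|_{\Sigma'}\ge0.9\,z-\delta^{-1/2}.
\]
So $q'(0)\le Cq'(\frac32ru)$, whatever the value of $z$. As $\pi(\frac32ru)\le e^A\pi(0)$, we get $w'(\frac32ru)\le Cw'(0)\le\Lambda w'(0)$ for $\Lambda$ large. The claim is proved.

\paragraph{Conclusion.}
Call the step above \emph{short} if $r\le|x|s^{-1/4}$. By (A1) and \eqref{eq:step}, a short step has probability at least $\exp(-Cs^{1-\alpha/4})$. Each step multiplies $a$ by at least $3/2$ and requires $2a\le|x|$, so at most $C\log s$ steps can follow each other. Thus, with probability at least $\exp(-Cs^{1-\alpha/4}\log s)$, the first tour reaches a stage from which no short step is available. There are three possible reasons.
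\begin{itemize}
\item $|x|<2a$. Then $q(x)\ge cR^{-d}$ by \eqref{eq:stage}.
\item $w(x)\le W$. Then $q(x)\ge cR^{-d}\pi(x)$ by \eqref{eq:stage}.
\item The step exists, but $r>|x|s^{-1/4}$. By (A1) and \eqref{eq:step}, it has probability at least $s^{-C}\pi(x)$. By \eqref{eq:stage}, it leads to $q'(x)\ge cR^{-d}e^{-\kappa^2\sqrt s}$.
\end{itemize}
In each case the conditional expectation of $Y(x)$ is at least $\pi(x)e^{-C\sqrt s}$. This proves \eqref{eq:tour}. \hfill$\square$

\subsection{Wide proposals with large sample sizes}

Forcing all $N$ particles costs too much when $N$ grows. Under (A3) two particles suffice.

\begin{pro}\label{pro:wide}
Assume {\em(A3)}, let the allocations be balanced and put $k=\lceil2/\beta\rceil$. There is $C_0$ such that, for $\sigma\ge C_0\sqrt{\log N}$, $T/2\le t\le T-k-2$ and $x\in\R^d$, the modified AMIS satisfies
\[
\prob\Big(q_{t+k+2}(x)\ge c\,\sigma^{-d}e^{-C|x|^2/\sigma^2}\ \Big|\ \F_t\Big)\ge e^{-C\sigma^\beta}.
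\]
\end{pro}

\begin{proof}
Write $x=|x|u$ with $|u|=1$, and set
\[
\lambda^2=\log N+H\sigma^\beta,\qquad W=e^{\lambda^2}=Ne^{H\sigma^\beta}.
\]
The constant $H\ge1$ is fixed below, and $C_0$ is chosen last. Because $\beta<2$, a large $C_0$ makes $\sigma$, $\lambda$ and $\sigma/\lambda$ as large as we wish. Say that a proposal has \emph{scale} $(r,\kappa)$ if
\[
|m|_\Sigma\le\lambda/4,\qquad |u|_\Sigma\le\kappa/r,\qquad \Sigma\preceq\kappa^2r^2I .
\]

\emph{One iteration.} We claim that there is $C_1\ge1$, free of $\kappa$ and $H$, with the following property. Let the current proposal have scale $(r,\kappa)$, where $1\le r\le\sigma/\lambda$, $\kappa\ge1$ and $A(4\kappa)^\beta\le H$. Let $C_1r\le r'\le\lambda r$. Then, with probability at least $e^{-C\sigma^\beta}$, the next proposal has scale $(r',C_1\kappa)$ and satisfies
\begin{equation}\label{eq:centre}
|m'|_{\Sigma'}\le C_1\lambda r/(4r').
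\end{equation}

Put $p=(r'/(\lambda r))^2\in[\sigma^{-2},1]$, $a=\lambda r/(4\kappa)$, $a'=4\kappa\lambda r$ and $R=4\kappa\sigma$. We have $a\ge1$, $|m|\le R$, $|{\pm au}-m|_\Sigma\le\lambda/2$ and $|{\pm a'u}-m|_\Sigma\ge3\lambda$. Using (A3) for the second bound,
\[
w(\pm au)\le C(\kappa\sigma)^de^{\lambda^2/8}\le pW,\qquad
w(\pm a'u)\ge c\,e^{9\lambda^2/2-H\sigma^\beta}\ge W .
\]
Lemma~\ref{lem:cross} gives disjoint balls $\ball_\pm$, centred at $\pm r_\pm u$ with $r_\pm\in[a,a']$, such that $w\asymp W$ on $\ball_+$ and $w\asymp pW$ on $\ball_-$. By (A3), each has probability at least $e^{-C\sigma^\beta}/N$.

For $i\ne j$, consider the event that $X_i\in\ball_+$, that $X_j\in\ball_-$, and that the other particles of the iteration satisfy
\[
\sum_{l\ne i,j}w(X_l)(1+|X_l|^2)\le2N\,\Pi(1+|x|^2).
\]
This inequality has probability at least $1/2$, by Markov's inequality. Its right side is negligible compared with $pW$, so it keeps the other particles out of $\ball_\pm$. The events attached to different pairs are therefore disjoint. There are at least $cN^2$ pairs, so their union has probability at least $e^{-C\sigma^\beta}$.

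We now work on this union, with constants free of $\kappa$ and $H$. The mean weight is at least $ce^{H\sigma^\beta}$, so there is no restart. The normalised weights satisfy $p_i\ge c$, $p_j\asymp p$ and $\sum_{l\ne i,j}p_l(1+|X_l|^2)\le p$. The largest eigenvalue of $\Sigma'$ is thus at most
\[
\delta+\sum_lp_l|X_l-X_i|^2\le\delta+Cp\,a'^2\le C\kappa^2r'^2 .
\]
By \eqref{eq:lever}, $|{\pm r_\pm u}-m'|_{\Sigma'}\le Cp^{-1/2}=C\lambda r/r'$. Taking the difference of these two vectors gives $|u|_{\Sigma'}\le C\lambda r/(ar')\le C\kappa/r'$. The origin lies between the two centres, so convexity gives $|m'|_{\Sigma'}\le C\lambda r/r'$. The claim follows, since \eqref{eq:centre} and $r'\ge C_1r$ imply $|m'|_{\Sigma'}\le\lambda/4$.

\emph{Iteration of the claim.} By \eqref{eq:return}, with probability at least $1/2$ the proposal $Q_{t+1}$ has scale $(1,\kappa_0)$, where $\kappa_0=\max(1,\rho_0,\delta^{-1/2})$. Fix $H=A(4C_1^k\kappa_0)^\beta$. Apply the claim $k+1$ times, along
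\[
r_j=(\sigma/\lambda)^{j/k}\quad(0\le j\le k),\qquad r_{k+1}=\sigma .
\]
All ratios $r_{j+1}/r_j$ lie in $[C_1,\lambda]$, because $\sigma^{1/k}\le\sigma^{\beta/2}\le\lambda$. The last ratio is $\lambda$, so \eqref{eq:centre} gives $|m|_\Sigma\le C$ for the final proposal. It also has $|x|_\Sigma\le C|x|/\sigma$ and $\det\Sigma\le C\sigma^{2d}$, which ends the proof.
\end{proof}

\section{Proofs for the final recycling scheme}\label{sec:recycle}

Define the signed measure $M_T(\varphi)=\sum_{t\le T}\sum_i\{\varphi(X^t_i)-Q_t(\varphi)\}$. For a fixed bounded $\varphi$ it is a martingale, when particles are revealed one at a time. We have
\begin{equation}\label{eq:identity}
\hPi_T(\psi)-\Pi(\psi)=n^{-1}M_T(\pi\psi/\bar q_T).
\end{equation}
The difficulty is that $\bar q_T$ depends on the whole run. We take it out of the martingale by an integration by parts. Paragraphs~\ref{sub:tech} and~\ref{sub:cover} apply to any $\F_t$-measurable proposals $Q_t$ started from $Q_1$.

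\subsection{Technical results on Gaussian mixtures}\label{sub:tech}

Let $K=a+[0,l)^d$ be a cube. For $J\subset\{1,\dots,d\}$, let $\partial_J=\prod_{j\in J}\partial_j$. View $z\in[0,l]^J$ as a vector of $\R^d$ with zeros outside $J$, and let $K_z$ be the box $\{x\in K:x\ge a+z\}$. For smooth $g$ and $x\in K$, the fundamental theorem of calculus gives
\[
g(x)=\sum_J\int_{[0,l]^J}\partial_Jg(a+z)\one_{K_z}(x)\,\dd z,
\]
the term $J=\emptyset$ being $g(a)$. Integrating against a finite signed measure $\nu$ yields a form of the Koksma--Hlawka inequality \citep{hlawka}:
\begin{equation}\label{eq:kh}
|\nu(g\one_K)|\le\|g\|_K\sum_Jl^{-|J|}\int_{[0,l]^J}|\nu(K_z)|\,\dd z,
\qquad \|g\|_K=\max_Jl^{|J|}\sup_K|\partial_Jg| .
\end{equation}

\begin{lem}\label{lem:smooth}
There is $c_1\in(0,1]$ with the following property. Let $g$ be a mixture of proposal densities, $y\ge1$, and $K$ a cube of side $c_1y^{-1/2}$ containing a point $x_0$ with $g(x_0)\ge e^{-y}$. Then $g\le2g(x_0)$ on $K$, and $\|1/g\|_K\le C/g(x_0)$.
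\end{lem}

\begin{proof}
Put $\xi=|x-m|_\Sigma$. A partial derivative of order $j$ of a proposal density is bounded by $C(1+\xi)^jq$, and $q\le Ce^{-\xi^2/2}$. Separating the cases $\xi^2\le4y$ and $\xi^2>4y$ gives the bound $Cy^{j/2}(q+e^{-y})$, which passes to mixtures. In particular $|\nabla\log(g+e^{-y})|\le C\sqrt y$. For small $c_1$, the function $g+e^{-y}$ thus varies on $K$ by a factor at most $4/3$, whence $g(x_0)/2\le g\le2g(x_0)$. The chain rule now gives $|\partial_J(1/g)|\le Cy^{|J|/2}/g(x_0)$ on $K$.
\end{proof}

The same proof shows that, at each order, the derivatives of all such mixtures are uniformly bounded. The far tail is handled by a cruder estimate.

\begin{lem}\label{lem:crude}
For every $g\ge0$, $\ \E\max_{t\le T}\hPi_t(g)\le C\int(1+\log n+|x|^2)\,g(x)\pi(x)\,\dd x$.
\end{lem}

\begin{proof}
Let $U_t=\sum_{k\le t}N_kq_k$, which is $\F_t$-measurable and increases with $t$. Every $\hPi_t(g)$ is at most $\sum_{k\le T}\sum_i(g\pi/U_k)(X^k_i)$. The expectation of this sum is
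\[
\E\int g\pi\sum_{k\le T}\frac{N_kq_k}{U_k}\le\E\int g\pi\Big(1+\log\frac{U_T}{U_1}\Big).
\]
It remains to use $U_T\le Cn$ and $U_1\ge q_1$.
\end{proof}

Set $s_n=\lceil\frac35\log n\rceil$, and $L_s=\{s-1\le V<s\}$ for integers $s\ge1$. By \eqref{eq:growth}, $L_s$ lies in a ball of radius $Cs^{1/\alpha}$, and $\pi\le Ce^{-s}$ on it. Summing over $s>s_n$, we get, for $\psi$ of polynomial growth,
\begin{equation}\label{eq:tail}
\E\max_{t\le T}\,(\hPi_t+\Pi)\big(|\psi|\one\{V\ge s_n\}\big)\le Cn^{-3/5}(\log n)^C .
\end{equation}

\subsection{Controlling the error when the mixture covers the target}\label{sub:cover}

For $1\le b\le\frac1{10}\log n$, define the event
\[
E_T(b)=\big\{\bar q_T\ge e^{-b-5s/4}\text{ on }L_s\text{ for all }s\le s_n\big\}.
\]

\begin{pro}\label{pro:cover}
Let $n$ be large.
\begin{enumerate}
\item[(i)] Outside an event of probability $Cn^{-2}$, $E_T(b)$ implies that every box $B$ satisfies
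$|(\hPi_T-\Pi)(B\cap\{V<s_n\})|\le Ce^b\sqrt{\log n/n}$.
\item[(ii)] For fixed $b$ and $\psi$ of polynomial growth, there is $C$ such that, for all $s\le s_n$,
\[
\E\big[\one_{E_T(b)}\sqrt n\,|(\hPi_T-\Pi)(\psi\one_{L_s})|\big]\le Ce^{-s/4}.
\]
\end{enumerate}
\end{pro}

\begin{proof}
Fix $s\le s_n$ and put $y=b+5s/4$, so that $ne^{-y}\ge cn^{3/20}$. Tile $\R^d$ with cubes of side $c_1y^{-1/2}$. At most $C(bs)^C$ of them meet $L_s$. In such a cube $K$, fix $x_K\in K\cap L_s$ and put $n_K=n\bar q_T(x_K)$. On $E_T(b)$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:cell}
ne^{-y}\le n_K\le Cn,\qquad n\int_K\bar q_T\le2n_K,\qquad \|1/\bar q_T\|_K\le Cn/n_K .
\end{equation}
Let $\varphi$ be a fixed function with $|\varphi|\le\one_K$. The predictable variation of $M_T(\varphi)$ is at most $n\int_K\bar q_T$. Split the range of $n_K$ into at most $Cy$ dyadic intervals, and apply Freedman's inequality (see the Appendix) on each. For $z\ge1$ this gives
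\begin{equation}\label{eq:freedman}
\prob\Big(E_T(b),\ |M_T(\varphi)|\ge C\big(\sqrt{zn_K}+z\big)\Big)\le Cye^{-z}.
\end{equation}

(i) Apply \eqref{eq:freedman} to $\varphi=ce^s\pi\one_{L_s\cap K\cap B}$, where $B$ is a box with corners in $n^{-1}\mathbb Z^d$ and $z$ is a large multiple of $\log n$. There are $O(n^{2d})$ such functions for each $s$ and $K$. The trace on $K$ of any box lies between the traces of two grid boxes, the inner one possibly empty, whose volumes differ by $C/n$ at most. The empirical part of $M_T(\varphi)$ is monotone in $B$, and the compensator varies by at most $C$ between the two. By a union bound, outside an event of probability $Cn^{-2}$, $E_T(b)$ therefore implies
\[
|M_T(\pi\one_{L_s\cap K\cap B})|\le Ce^{-s}\sqrt{n_K\log n}\qquad\text{for all }s,K\text{ and all boxes }B .
\]
Use \eqref{eq:kh} with $g=1/\bar q_T$ and $\nu=M_T(\pi\one_{L_s\cap B}\,\cdot)$. By \eqref{eq:identity} and \eqref{eq:cell},
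\[
|(\hPi_T-\Pi)(L_s\cap K\cap B)|\le Ce^{-s}\sqrt{\frac{\log n}{n_K}}\le Ce^{b/2-3s/8}\sqrt{\frac{\log n}n}.
\]
Summing over $K$ and $s$ proves (i).

(ii) Since $n_K\ge1$ on $E_T(b)$, integrating \eqref{eq:freedman} gives $\E[\one_{E_T(b)}|M_T(\varphi)|/\sqrt{n_K}]\le Cy$. We have $|\pi\psi|\le Cs^Ce^{-s}$ on $L_s$. Use \eqref{eq:kh} with $\nu=M_T(\pi\psi\one_{L_s}\,\cdot)$, then \eqref{eq:cell} and Fubini's theorem. Each cube contributes at most $Cs^Ce^{-s}ye^{y/2}\le Cs^Ce^{-3s/8}$ to the expectation, and there are at most $Cs^C$ cubes.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:clt}}

\paragraph{The almost sure rate.}
Let $s\le s_n$ and $x\in L_s$. The copies of $Y(x)$ attached to the successive tours are iid and bounded. By \eqref{eq:tour}, their mean is at least $ce^{-5s/4}\ge cn^{-3/4}$. By Chernoff's bound, the first $\lfloor T/(2\E\ell)\rfloor$ copies add up to at least $cTe^{-5s/4}$, except with probability $\exp(-cn^{1/4})$.

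Apply this at the points of a $1/n$-net of each $L_s$, which number at most $n^C$ in total. Almost surely, for all large $T$, all these bounds hold and these tours are completed by time $T$. The gradient of $\bar q_T$ is bounded and $1/n=o(n^{-3/4})$, so the bound extends from the net to $L_s$. Hence, for a constant $b$, $E_T(b)$ holds almost surely for all large $T$.

Proposition~\ref{pro:cover}(i) and the Borel--Cantelli lemma give the stated rate on $\{V<s_n\}$. For the remainder, apply Lemma~\ref{lem:crude} as in \eqref{eq:tail} to each range $2^j\le T<2^{j+1}$, with the threshold $s_{N2^j}$. By Markov's inequality and the Borel--Cantelli lemma, $(\hPi_T+\Pi)(V\ge s_n)=O(n^{-11/20})$ almost surely.

\paragraph{The central limit theorem.}
By Theorem~\ref{thm:learn}, almost surely $\bar q_T\to\bar q$ on a countable dense set. Derivatives of each order being uniformly bounded, the convergence holds locally uniformly for all derivatives. Fix an integer $s_0$ and a cube $K\supset\{V<s_0\}$, and put $\psi_0=\psi\one\{V<s_0\}$. Since $\bar q>0$, we have $\|1/\bar q_T-1/\bar q\|_K\to0$ almost surely. Moreover $\E|M_T(\pi\psi_0\one_{K_z})|\le C\sqrt n$ uniformly in $z$. By \eqref{eq:identity} and \eqref{eq:kh},
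\[
\sqrt n\,(\hPi_T-\Pi)(\psi_0)=n^{-1/2}M_T(\pi\psi_0/\bar q)+o_\prob(1).
\]
The martingale on the right has bounded increments. Its predictable variation, divided by $n$, is $T^{-1}\sum_t\var_{Q_t}(\pi\psi_0/\bar q)$, which tends to $v_N(\psi_0)$ by Theorem~\ref{thm:learn}. So the limit theorem holds for $\psi_0$.

By Theorem~\ref{thm:learn} and \eqref{eq:growth}, $\int\pi^2\psi^2/\bar q\le C\int\psi^2\sqrt\pi<\infty$. Thus $v_N(\psi)$ is finite, and $v_N(\psi_0)\to v_N(\psi)$ as $s_0\to\infty$. Finally, Proposition~\ref{pro:cover}(ii) and \eqref{eq:tail} give, for every $\varepsilon>0$,
\[
\limsup_T\,\prob\big(\sqrt n\,|(\hPi_T-\Pi)(\psi-\psi_0)|>\varepsilon\big)\le Ce^{-s_0/4}/\varepsilon .
\]
Letting $s_0\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alloc}(i)}

Let $s\le s_n$ and $x\in L_s$, so that $|x|\le Cs^{1/\beta}$. Apply Proposition~\ref{pro:wide} with
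\[
\sigma=C_2\max\big(\sqrt{\log N},\ s^{1/\beta-1/2}\big),
\]
where $C_2\ge C_0$ is so large that the exponent $C|x|^2/\sigma^2$ is at most $s$. We have
\[
\sigma^\beta\le C(\log N)^{\beta/2}+Cs^{1-\beta/2}\le C(\log n)^\gamma .
\]
The success probability $p=e^{-C\sigma^\beta}$ is therefore at least $T^{-1/2}$, provided the constant in the hypothesis on $T$ is large enough.

Cut the second half of the run into at least $cT$ blocks of $k+2$ iterations. Each block succeeds with conditional probability at least $p$. So at least $cTp$ blocks succeed, except with probability $e^{-c\sqrt T}$. The proposal produced by a success has weight at least $c/T$ in $\bar q_T$. Hence
\[
\bar q_T(x)\ge cp\,\sigma^{-d}e^{-s}\ge2e^{-b-5s/4},\qquad b=C(\log N)^{\beta/2}.
\]
For large $n$ we have $b\le\frac1{10}\log n$, and the right side exceeds $cn^{-17/20}$. Also $\sqrt T/\log n\to\infty$. A union bound over $1/n$-nets of the sets $L_s$ thus shows that $\prob(E_T(b))\to1$. Proposition~\ref{pro:cover}(i) and \eqref{eq:tail} give the result. \hfill$\square$

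\section{Proofs of the lower bounds}\label{sec:lower}

Assume (A2), and let $B_r$ be the cube of centre $ru$ with a fixed small side. We take the side so small that $B_r$ lies within $1/(2A)$ of $ru$ and that $Q(B_r)\le1/2$ for every proposal. By (A1) with $\tau=1/2$ and $x=2ru$,
\begin{equation}\label{eq:cube}
\pi\ge c\,e^{-Cr^\beta}\quad\text{on }B_r .
\end{equation}
A draw from $Q$ has norm at most $\rho(Q)(1+|\xi|)$, with $\xi$ standard Gaussian. By a union bound, with probability tending to one, every particle satisfies $|X^t_i|\le3\rho(Q_t)\sqrt{\log n}$. Given a deterministic $\rho_n\ge1$, the proposals with $\rho(Q_t)\le\rho_n$ then put no particle in $B^{(n)}:=B_{4\rho_n\sqrt{\log n}}$, whereas
\begin{equation}\label{eq:unseen}
\Pi(B^{(n)})\ge\exp\big(-C\rho_n^\beta(\log n)^{\beta/2}\big).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:compare}.}
For an oracle, use \eqref{eq:unseen} with a constant $\rho_n$.

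For the original AMIS, let $r=C(\log\log n)^{1/\alpha}$ with $C$ large. By Lemma~\ref{lem:crude} and \eqref{eq:growth}, $\max_{t\le T}\hPi_t(|x|^2\one\{|x|>r\})\to0$ in probability. By \eqref{eq:size}, with probability tending to one, all proposals have $\rho(Q_t)\le\rho_n:=2r$. The cube $B^{(n)}$ is then empty, and \eqref{eq:unseen} applies.

For naive recycling, let $\rho_n=\log\log n$. Both $\mu_t$ and $\widetilde\Pi_t$ are unbiased, so \eqref{eq:size} and Markov's inequality give $\max_t\prob(\rho(Q_t)>\rho_n)\to0$. The iterations with $\rho(Q_t)>\rho_n$ give $B^{(n)}$ an expected mass
\[
\sum_t\frac{N_t}n\,\prob(\rho(Q_t)>\rho_n)\,\Pi(B^{(n)})=o\big(\Pi(B^{(n)})\big).
\]
With probability tending to one the other iterations give it none, and so $D(\widetilde\Pi_T)\ge\Pi(B^{(n)})/2$. \hfill$\square$

\paragraph{Leaving the moderate proposals.}
We now assume (A3) and consider the modified AMIS with $N_t=N$. Markov's inequality gives
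\begin{equation}\label{eq:far}
\prob\big(\mu_t(|x|^2\one\{|x|>r\})>1\mid\F_t\big)\le Ce^{-cr^\beta}.
\end{equation}
Suppose that $Q_t$ is moderate, and take $r=c\sqrt{\log N}$ with $c$ small. Then $\pi/q_t\le C\sqrt N$ on $\{|x|\le r\}$, so the conditional variance of $\mu_t(|x|^2\one\{|x|\le r\})$ is at most $CN^{-1/2}$. By Chebyshev's inequality and \eqref{eq:far}, $\mu_t(|x|^2)\le\Pi(|x|^2)+2$ except with probability
\[
\varepsilon_N:=C\exp\big(-c(\log N)^{\beta/2}\big).
\]
By \eqref{eq:size}, a moderate proposal is thus followed by a moderate one with probability at least $1-\varepsilon_N$.

\paragraph{Proof of Theorem~\ref{thm:alloc}(ii).}
If $\beta>1$, then $\gamma=\beta/2$. We have $\log N\sim\log n$ and $T\varepsilon_N\to0$. With probability tending to one all proposals are moderate, and \eqref{eq:unseen} applies with a constant $\rho_n$.

If $\beta\le1$, then $\gamma=1-\beta/2$. Take $r^\beta=C(\log T+\log\log n)$ in \eqref{eq:far}, with $C$ large. By \eqref{eq:size} and a union bound, with probability tending to one all proposals have $\rho(Q_t)\le\rho_n:=2r$. Since $\rho_n^\beta(\log n)^{\beta/2}=o(\log n)$, \eqref{eq:unseen} gives the claim. \hfill$\square$

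\paragraph{Proof of Theorem~\ref{thm:alloc}(iii).}
Let $a_t$ be the probability that $Q_t$ is not moderate. We have $a_1=0$ and, by \eqref{eq:return}, $a_{t+1}\le\varepsilon_N+a_t/2$. So $a_t\le2\varepsilon_N$ for all $t$, and $\Gamma$ gives mass at most $2\varepsilon_N$ to the other proposals than the moderate ones. Hence $\bar q(x)\le Ce^{-c|x|^2}+C\varepsilon_N$. For $r=C(\log N)^{\beta/4}$, this yields $\bar q\le C\varepsilon_N$ on $B_r$.

If $\varphi$ vanishes outside $B_r$, the Cauchy--Schwarz inequality and $Q(B_r)\le1/2$ give $\var_Q(\varphi)\ge Q(\varphi^2)/2$. With \eqref{eq:cube},
\[
v_N(\one_{B_r})\ge\frac12\int_{B_r}\frac{\pi^2}{\bar q}\ge\frac c{\varepsilon_N}\exp\big(-C(\log N)^{\beta^2/4}\big).
\]
The result follows because $\beta^2/4<\beta/2$. \hfill$\square$

\section{Conclusion and discussion}

\citet{mps} modified the AMIS in order to prove that its proposals converge. Our results show that the modification can help most when they do not converge. The relevant object is then the time average of the proposals, which may be far better than any member of the family. For Gaussian proposals, this settles the case of a constant sample size and confirms that the advantage over the original AMIS depends on the allocation.

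The results are asymptotic. Our constants deteriorate quickly with $d$, and in Theorems~\ref{thm:learn} and~\ref{thm:clt} with $N$. A user who knows the tails of the target can obtain the Monte Carlo rate more directly, for instance with the Student proposals recommended by \citet{cornuet}. The advantage of scheme (c) agrees with the experiment of \citet{mps}, but their target has bounded support, so Theorem~\ref{thm:compare} does not explain that experiment.

Two questions remain open. The proofs use both the ridge and the restart rule, and we do not know which of the conclusions survive without them. Condition (A1) also excludes polynomial tails and strongly curved ridges, along which a straight excursion from the centre is too costly.

\section*{Appendix -- Classical inequalities and limit theorem}

Let $(M_j)$ be a martingale with $M_0=0$ and predictable variation $\langle M\rangle_j$. If its increments are bounded by $2$, the inequality of \citet{freedman} states that, for $a,v>0$,
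\[
\prob\big(|M_n|\ge a,\ \langle M\rangle_n\le v\big)\le2\exp\Big(-\frac{a^2}{2v+4a}\Big).
\]
If the increments are uniformly bounded and $\langle M\rangle_n/n$ tends in probability to a constant $v$, then $M_n/\sqrt n\Rightarrow\mathcal N(0,v)$ \citep[Corollary~3.1]{hall}. Chernoff's bound is used in the following form: a sum $S$ of independent $[0,1]$-valued variables satisfies $\prob(S\le\E S/2)\le e^{-\E S/8}$.

\begin{thebibliography}{99}

\bibitem[Capp\'e et~al.(2008)]{cappe}
Capp\'e, O., Douc, R., Guillin, A., Marin, J.-M., and Robert, C.~P. (2008). Adaptive importance sampling in general mixture classes. \emph{Statistics and Computing}, 18:447--459.

\bibitem[Chen et~al.(2025)]{chen}
Chen, J., Du, J., Wang, X., and He, Z. (2025). Enhanced convergence rates of adaptive importance sampling with recycling schemes via quasi-Monte Carlo methods. arXiv:2505.05037.

\bibitem[Cornuet et~al.(2012)]{cornuet}
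Cornuet, J.-M., Marin, J.-M., Mira, A., and Robert, C.~P. (2012). Adaptive multiple importance sampling. \emph{Scandinavian Journal of Statistics}, 39:798--812.

\bibitem[Delyon and Portier(2018)]{delyon}
Delyon, B. and Portier, F. (2018). Asymptotic optimality of adaptive importance sampling. \emph{Advances in Neural Information Processing Systems}, 31. arXiv:1806.00989.

\bibitem[Douc et~al.(2007)]{douc}
Douc, R., Guillin, A., Marin, J.-M., and Robert, C.~P. (2007). Convergence of adaptive mixtures of importance sampling schemes. \emph{Annals of Statistics}, 35:420--448.

\bibitem[Freedman(1975)]{freedman}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118.

\bibitem[Guilmeau et~al.(2023)]{guilmeau}
Guilmeau, T., Branchini, N., Chouzenoux, E., and Elvira, V. (2023). Adaptive importance sampling for heavy-tailed distributions via $\alpha$-divergence minimization. arXiv:2310.16653.

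\bibitem[Hall and Heyde(1980)]{hall}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hesterberg(1995)]{hesterberg}
Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194.

\bibitem[Hlawka(1961)]{hlawka}
Hlawka, E. (1961). Funktionen von beschr\"ankter Variation in der Theorie der Gleichverteilung. \emph{Annali di Matematica Pura ed Applicata}, 54:325--333.

\bibitem[Kesten(1973)]{kesten}
Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248.

\bibitem[Marin et~al.(2012)]{mps}
Marin, J.-M., Pudlo, P., and Sedki, M. (2012). Consistency of the Adaptive Multiple Importance Sampling. arXiv:1211.2548, version of May 2014. Published as: Consistency of adaptive importance sampling and recycling schemes, \emph{Bernoulli}, 25:1977--1998, 2019.

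\bibitem[Martino et~al.(2015)]{martino}
Martino, L., Elvira, V., Luengo, D., and Corander, J. (2015). Layered adaptive importance sampling. arXiv:1505.04732.

\bibitem[Owen and Zhou(2000)]{owen}
Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. \emph{Journal of the American Statistical Association}, 95:135--143.

\bibitem[Schuster and Klebanov(2018)]{schuster}
Schuster, I. and Klebanov, I. (2018). Markov chain importance sampling -- a highly efficient estimator for MCMC. arXiv:1805.07179.

\bibitem[Veach and Guibas(1995)]{veach}
Veach, E. and Guibas, L.~J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. \emph{Proceedings of SIGGRAPH 95}, 419--428.

\end{thebibliography}
\end{document}
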